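# The Exponent 2/5 in High Dimensional Subspace Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to fit a $j$-dimensional subspace to $n$ points in $\mathbb{R}^d$ when the error is the sum of Euclidean distances or, more generally, the sum of their $q$th powers with $1\le q<2$. Coresets shrink the input to $\mathrm{poly}(j/\epsilon)$ points. In the published approximation schemes, the search that remains takes time exponential in at least $1/\epsilon$, even when $j=1$. Our results are:

- A $(1+\epsilon)$-approximation algorithm with running time $\mathrm{poly}(n,d,1/\epsilon)+2^{\epsilon^{-2/5}\,\mathrm{poly}(j,\log(1/\epsilon))}$.
- A reduction that matches the exponent. For any fixed $j$, an exponent below $2/5$ would give an approximation scheme for the spectral norm of $D\times D\times D$ tensors in time $2^{D^{1-\Omega(1)}}$.
- A proof that there is no fully polynomial approximation scheme, even for $j=1$, unless $\mathrm{P}=\mathrm{NP}$.

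## 1 Introduction

Fitting a low-dimensional subspace is a common first step in the analysis of high-dimensional data. If the error is the sum of squared distances, the singular value decomposition gives the answer. The sum of distances is less sensitive to outliers, but it is much harder to minimize.

Fix $1\le q<2$. For a set $P$ of $n$ points in $\mathbb{R}^d$ and a linear subspace $F$, let
$$\mathrm{cost}(P,F)=\sum_{p\in P}\mathrm{dist}(p,F)^q .$$
Minimizing this over all $j$-subspaces is the $F_q(\ell_2)$-*subspace approximation problem* of Feldman, Monemizadeh, Sohler and Woodruff [7]. For $q=1$ they gave a $(1+\epsilon)$-approximation in time $nd\cdot\mathrm{poly}(j/\epsilon)+(n+d)2^{\mathrm{poly}(j/\epsilon)}$, building on [6, 17].

Their algorithm first reduces the data and then searches a set of candidate solutions. The reduction step is now well understood. Clarkson and Woodruff [5] carried it out in input sparsity time, and the works [18, 11, 22, 15] led to strong coresets of nearly optimal size. The exponential search remains the bottleneck.

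To our knowledge, its best published dependence on $\epsilon$ is still the bound $2^{\tilde O(j^2/\epsilon)}$ of Shyamalkumar and Varadarajan [17]; see [9] for a recent account. An exponent of $1/\epsilon$ looks natural, because $\Omega(1/\epsilon)$ input points may be needed before their span contains a good line. We show that the search can be done much faster.

**Results and relation to previous work.**

- We compute a $(1+\epsilon)$-approximation in time
$$\mathrm{poly}(n,d,1/\epsilon)+2^{\epsilon^{-2/5}\,\mathrm{poly}(j,\log(1/\epsilon))}$$
(Theorem 6.1). The output has dimension exactly $j$. The first term is the time to build a strong coreset, plus $d\cdot\mathrm{poly}(j/\epsilon)$. For each fixed $j$ this lowers the power of $1/\epsilon$ in the exponent from $1$ to $2/5$. We have not optimized the polynomial in $j$, so earlier schemes may be faster when $j$ is large compared to $1/\epsilon$.

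- We reduce approximating the spectral norm of a $D\times D\times D$ tensor to the case $j=1$, $\epsilon=\Theta(D^{-5/2})$ (Theorem 7.1). So the exponent $2/5$ is optimal unless that problem can be solved in time $2^{D^{1-\Omega(1)}}$. This lower bound is conditional, but we know of no such algorithm. It would detect a rank-one spike in a Gaussian tensor at a constant multiple of the statistical threshold. There the algorithms of [4, 20] take time $2^{D^{1-o(1)}}$, and the low-degree analysis in [13] predicts that this is necessary.

- The same reduction rules out a fully polynomial scheme for every fixed $j$, unless $\mathrm{P}=\mathrm{NP}$. The hardness result of [5] needs $j$ to grow with the input.

**Techniques.** We allow the algorithm to guess about $N$ numbers, and aim for relative error $N^{-5/2}$. As in [7], we compare the cost with that of a low-dimensional projection and study only the difference. After suitable guesses, this difference is a polynomial of degree four in the unknown part of the solution, up to error $N^{-5/2}$ (Section 2). Its cubic and quartic terms have size $N^{-2}$, so they cannot be dropped.

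Two further steps deal with these terms. The first shows that either we can guess a new piece of the solution at a price proportional to its squared length, or the unknown part behaves like a Gaussian vector (Sections 3 and 4). In the second case we replace it by a Gaussian vector. The error is governed by the Frobenius norms of the cubic and quartic terms on an ellipsoid that contains the solution.

The second step shows that these norms are small on a smaller ellipsoid (Section 5). Otherwise we could add a few input points to the Gaussian vector and do better than the optimum. This uses $q<2$, which gives the quartic term a favorable sign. Alternating the two steps maps an error $\eta$ to about $(\eta N^{-5/2})^{1/2}$, and the fixed point is $N^{-5/2}$.

Several ingredients come from earlier work:

- The alternative between progress and pseudorandomness is that of weak regularity for tensors [8] and of correlation rounding [3]. Barak, Kothari and Steurer [2] used an alternative of this kind to obtain a subexponential algorithm for quartic optimization.
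- Section 3 uses the Gaussian shift from the proof of the dual Sudakov inequality [14], and chaining in the spectral norm as in [12].
- Lemma 4.2 uses a barycentric spanner [1].
- Inequality (5.2) is a variant of the Welch bound [21].

### 1.1 Preliminaries

Constants may depend on $q$. We write $|v|$ for the Euclidean norm, $\|A\|$ for the spectral norm of a matrix, and $\|A\|_F$ for the Frobenius norm of a matrix or tensor. A symmetric matrix has positive and negative parts $A_\pm\succeq0$, and $|A|=A_++A_-$.

A homogeneous polynomial $A(z)$ is identified with its symmetric tensor. A *flattening* of a tensor is the matrix obtained by dividing its slots into two nonempty groups.

Let $N$ be the least power of two above $\epsilon^{-2/5}(j\log(4j/\epsilon))^c$, and put
$$\rho=N^{-1/2}.$$
We write $A\lesssim B$ if $A\le (j\log N)^{O(1)}B$, where the exponent does not depend on $c$. The constant $c$ is chosen last. It is so large that each quantity $\lesssim\rho$ below is less than $1/2$, and each quantity $\lesssim\rho^5$ is less than $\epsilon$.

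A matrix $C\succeq0$ is *spread* if $\|C\|\lesssim\rho^2$ and $\mathrm{tr}\,C\lesssim1$. Then $\|C\|_F\lesssim\rho$. We use four facts.

**(F1)** If $A_i$ are $D_1\times D_2$ matrices and $g_i$ are independent standard Gaussians, then $\mathbf E\|\sum g_iA_i\|\le\sqrt{2v\ln(D_1+D_2)}$, where $v=\max\{\|\sum A_iA_i^T\|,\|\sum A_i^TA_i\|\}$ [19, Theorem 4.1.1].

**(F2)** If $\xi\sim\mathcal N(0,I/r)$ and $\mathcal K=-\mathcal K$, then $\mathbf{Pr}[\xi-v\in\mathcal K]\ge e^{-r|v|^2/2}\,\mathbf{Pr}[\xi\in\mathcal K]$. This follows by averaging the density at $v+z$ and $v-z$.

**(F3)** Let $\zeta$ be a centered Gaussian vector with spread covariance. A quadratic polynomial in $\zeta$, whose linear and quadratic parts have norm $\lesssim1$, deviates from its mean by $\lesssim\rho$ in $L_4$.

**(F4)** If $|u|\lesssim1$ and $\mathbf E|\gamma|uu^T$ is spread, then $\|\mathbf E\gamma u^{\otimes3}\|_F\lesssim\rho$. Indeed, with an independent copy $(\gamma',u')$, the squared norm is $\mathbf E\gamma\gamma'\langle u,u'\rangle^3\lesssim\|\mathbf E|\gamma|uu^T\|_F^2$.

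For $|s|\le1$, let $\chi_s$ equal $\pm2$ with probability $(1\pm s)/12$, equal $\pm1$ with probability $(1\mp s)/6$, and equal $0$ otherwise. Its first four moments are $0,1,s,3$.

Put $h=q/2$, $\beta=h(1-h)/2$, $\beta'=\beta(2-h)/3$ and $\psi(t)=1-(1-t)^h$. Since $\psi''''>0$,
$$\psi(t)\ge ht+\beta t^2+\beta't^3\qquad\text{for all }t\le1. \tag{1.1}$$
The two sides differ by $O(t^4)$ when $|t|\le1/2$.

**Guessing.** We work with real arithmetic and spectral decompositions. A *guess* is a random choice. A procedure has *price* $s$ if it succeeds with probability at least $e^{-s}$.

Real numbers of magnitude $N^{O(1)}$ are guessed to within $N^{-C}$, for a large constant $C$, at price $O(\log N)$. The proofs treat them as exact. This is harmless for three reasons:

- Every matrix we invert has an inverse of norm $N^{O(1)}$, so our formulas are $N^{O(1)}$-Lipschitz in the guesses.
- Eigenvectors are those of the matrices actually computed, and we use only the norm bounds they give.
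- An error in a guessed coordinate of the solution only moves the target by $N^{-C}$.

## 2 From Subspace Approximation to Quartic Polynomials

In this section we reduce the problem to the following one.

**DEFINITION 2.1. (QUARTIC INSTANCE)** *A quartic instance lives on a Euclidean affine space of dimension $N^{O(1)}$. The algorithm knows a center $m$, a polynomial $f$ of degree four with coefficients $N^{O(1)}$, a quadratic map $Q=(Q_1,\dots,Q_k)$ with $k\lesssim1$, and a random vector $b$ with at most $5^jN^{O(1)}$ outcomes and $|b|\lesssim1$. There is an unknown target $y^*$. We write $y=y^*-m$ and require $|y|\lesssim1$. Let $T_i$ be the term of degree $i$ in the Taylor expansion of $f$ at $y^*$. We also require:*

**(A1)** *$|Q(y^*)|\lesssim\rho$, and the first two derivatives of $Q$ at $y^*$ have norm $\lesssim1$.*

**(A2)** *$\|T_2\|\lesssim\rho^3$ and $T_4(z)=\mathbf E\langle b,z\rangle^4$. There is a random variable $\gamma$ such that $\mathbf E(1+\gamma^2)bb^T$ is spread and $\|T_3-\rho\,\mathbf E\gamma b^{\otimes3}\|_F\lesssim\rho^3$.*

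**(A3)** *$f(v)-\mathrm{pen}(v)\le f(y^*)$ for every $v$, where, for some $K\lesssim1$,*
$$\mathrm{pen}(v)=K\big(\rho^5+\rho|Q(v)|^4+|Q(v)|\,T_4(v-y^*)\big).$$

We use two operations. To *pin* a subspace of directions, we guess the projection of $y$ on it, add this projection to $m$, and keep only the orthogonal directions. The price is $\lesssim$ the dimension of the subspace. To *enlarge the norm*, we add a positive semidefinite form to $|\cdot|^2$, keeping $b$ fixed as a linear functional. Both operations preserve (A1)–(A3) with the same constants.

**THEOREM 2.1.** *After the normalization of Lemma 2.1, at price $\lesssim N$ we obtain a quartic instance and a computable map $v\mapsto F(v)$ to $j$-subspaces such that*
$$\mathrm{cost}(P,F(v))-\mathrm{Opt}\le2\,\mathrm{Opt}\cdot\big(f(y^*)-f(v)+\mathrm{pen}(v)\big)\quad\text{for all }v. \tag{2.1}$$

Inequality (2.1) implies (A3). We begin with two lemmas.

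**LEMMA 2.1.** *Losing a factor $1+O(\epsilon)$, we may assume that $n$, $d$ and all $|p|$ are at most $B=\mathrm{poly}(j/\epsilon)$, and we may redefine the cost as $\sum_p(\mathrm{dist}(p,F)^2+\varsigma^2)^h$ with $\varsigma=\epsilon/n$.*

*Proof.* In polynomial time and with probability $9/10$, one can find $\mathrm{poly}(j/\epsilon)$ positively weighted input points that preserve the cost of every $j$-subspace within $1\pm\epsilon$ [11, 22]. Absorb the weights by scaling, and work in the span of these points. If the span has dimension at most $j$, we are done. Otherwise, the singular value decomposition gives an $n$-approximation, so we can scale to have $1\le\mathrm{Opt}\le n$.

Let $A$ have the points as rows, and put $G=(I+A^TA/B^2)^{-1/2}$. Then $|Gp|\le B$ and
$$\mathrm{dist}(Gp,GF)=\max_{v\perp F}\frac{\langle p,v\rangle}{|G^{-1}v|},\qquad |G^{-1}v|^2=|v|^2+\frac{|Av|^2}{B^2}.$$
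Hence $\mathrm{cost}(GP,GF)\le\mathrm{cost}(P,F)$.

Conversely, $|Av|\le\|Av\|_q\le\mathrm{cost}(GP,GF)^{1/q}|G^{-1}v|$ for $v\perp F$. So the two costs agree within $1+O(n^2/B^2)$ whenever $\mathrm{cost}(GP,GF)=O(n)$. We may therefore replace $P$ by $GP$. Finally, adding $\varsigma^2$ increases each cost by at most $n\varsigma^q\le\epsilon$. □

Let the columns of $V^*$ be an orthonormal basis of an optimal subspace, and put $\nu=\rho\varsigma/B$. For a subspace $H$, write $V^*=S+X^*\Delta$, where
$$S=\Pi_HV^*,\qquad \Delta=(I-S^TS+\nu^2I)^{1/2}.$$
Here $\Pi_H$ is the orthogonal projection on $H$. The columns of $X^*$ lie in $H^\perp$, and $X^{*T}X^*=I-\nu^2\Delta^{-2}$.

**LEMMA 2.2.** *There is a subspace $H$ spanned by $\lesssim N$ input points such that $|X^{*T}p|\le\rho\,\mathrm{dist}(p,H)$ for all $p\in P$.*

*Proof.* Start with $H=0$. Adding a violating point to $H$ replaces $\Delta^2$ by $\Delta(I-zz^T)\Delta$ with $|z|>\rho$. So it multiplies $\det\Delta^2$ by less than $1-\rho^2$. This determinant always lies between $\nu^{2j}$ and $2^j$. □

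We guess $H$ and $S$, and search among the matrices $V=S+X\Delta$, where $X$ has columns in $H^\perp$. Table 1 gives the notation. In the rest of this section, $\mathbf E$ averages over $p\in P$ with probabilities proportional to $r^q$, and a star means evaluation at $X^*$.

| Notation | Meaning |
|---|---|
| $r$ | $(\varsigma^2+\lvert p\rvert^2-\lvert S^Tp\rvert^2)^{1/2}$ |
| $a,\ u,\ x$ | $p/r,\quad \Pi_{H^\perp}a,\quad \Delta S^Ta$ |
| $z$ | $X^Tu$ |
| $c,\ \hat c$ | $V^Ta=S^Ta+\Delta z,\quad \Delta c=x+\Delta^2z$ |
| $t$ | $\lvert c\rvert^2-\lvert S^Ta\rvert^2=2x^Tz+\lvert\Delta z\rvert^2$ |
| $\Xi$ | $X^TX-X^{*T}X^*$, so that $V^TV=I+\Delta\Xi\Delta$ |

Table 1: Notation in Section 2.

*Proof of Theorem 2.1.* Since $S(I-S^TS)S^T\preceq\Pi_H-SS^T$ and $\nu|p|\le\varsigma$, we have $|x|^2+|u|^2\le1$. Lemma 2.2 gives $|z^*|\le\rho$, and so $|t^*|\le3\rho$.

If $\|\Xi\|\le1/4$, let $F(X)$ be the column span of $V$. Otherwise let it be a fixed $j$-subspace containing the columns of $S$. Define the gain by
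$$\mathrm{cost}(P,F(X))=(1-\mathrm{gain}(X))\sum_p r^q .$$
The gain is nonnegative when $\|\Xi\|>1/4$. When $\|\Xi\|\le1/4$, we have $(V^TV)^{-1}=I+\Delta W\Delta$ with $W=-\Xi(I+\Delta^2\Xi)^{-1}=-\Xi+O(\|\Xi\|^2)$. Therefore
$$\mathrm{gain}(X)=\mathbf E\,\psi(t+\omega),\qquad \omega=\hat c^TW\hat c .$$
Evaluating at $X^*$ shows that $\sum_p r^q\le2\,\mathrm{Opt}$.

**Step 1: Stationarity.** Put $w=(1-t^*)^{h-1}=1+O(|t^*|)$, and guess the $j\times j$ matrix $\Lambda=\mathbf E\,wc^*c^{*T}$. First-order optimality of $V^*$ says that $\mathbf E\,wac^{*T}=V^*\Lambda$. Projecting on $H^\perp$ gives
$$\mathbf E\,wuc^{*T}=X^*\Delta\Lambda. \tag{2.2}$$
Multiply by $X^{*T}$ on the left and by $\Delta$ on the right, and take traces. This yields
$$\mathbf E\,w|\hat c^*|^2=\mathbf E\,wz^{*T}\hat c^*+\nu^2\,\mathrm{tr}\Lambda\le\rho\,\mathbf E\,w|\hat c^*|+2\rho^2 .$$
Consequently
$$\mathrm{tr}(\Delta\Lambda\Delta)=O(\rho^2),\qquad \mathbf E|x|^2=O(\rho^2),\qquad \mathbf E\,t^{*2}=O(\rho^4). \tag{2.3}$$

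**Step 2: The space and its norm.** Let
$$\Lambda_\rho=\Lambda+\rho^2I,\qquad \vartheta=1+|x|^2/\rho^2+|\Lambda_\rho^{-1/2}S^Ta|^2 .$$
Then $\mathbf E\vartheta\lesssim1$. Guess the values at $X^*$ of the following linear functions of $X$:

- $X^Te$, for the top $N$ eigenvectors $e$ of $\mathbf E\vartheta uu^T$;
- the matrix $\mathbf E(S^Ta)z^T$;
- the matrix $\mathbf E(x^Tz)xx^T$.

Our affine space consists of all $X$ with these values. The columns of a direction $Z$ lie in a subspace $U$ on which $\mathbf E\vartheta uu^T\preceq K_1\rho^2I$, for some $1\le K_1\lesssim1$. In particular,
$$\mathbf E\vartheta|Z^Tu|^2\lesssim\rho^2\|Z\|_F^2,\qquad \mathbf E\vartheta|z|^2\lesssim\rho^2(1+\|X\|^2). \tag{2.4}$$

Define the affine map $L(X)=\mathbf E\,uc^T-X\Delta\Lambda$ and the function
$$\mathcal E(X)=\|X\|_F^2+\rho^{-4}\|L(X)\Lambda_\rho^{-1/2}\|_F^2 .$$
The squared norm $|Z|^2$ is the quadratic part of $\mathcal E$. The center $m$ is the minimizer of $\mathcal E$, and the target is $y^*=X^*$.

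By (2.2), $L(X^*)=\mathbf E(1-w)uc^{*T}$. Cauchy–Schwarz and (2.3) give $\mathcal E(X^*)\lesssim1$, so $|y|\lesssim1$. Moreover $\|\Lambda_\rho^{1/2}\Delta\|=O(\rho)$. Hence the affine map $L(X)\Delta$ has norm $\lesssim\rho^3$ at $X^*$, and so does its linear part.

Next put
$$R(X)=\mathbf E\,cc^T-V^TV\Lambda=\big(\mathbf E(S^Ta)c^T-S^TS\Lambda\big)+\Delta X^TL(X).$$
The bracket is constant on our space. Let $Q(X)$ list the entries of $\Xi$ and of $\rho^{-3}\Delta(R(X)-R^*)\Delta$, where $R^*$ is guessed. Then (A1) holds.

Finally, let
$$\Gamma=h\Delta R^*\Delta+4\beta\,\mathbf E(x^Tz)xx^T,$$
$$f(X)=h\big(\mathbf Et-\langle\Xi,\Delta\Lambda\Delta\rangle\big)+\beta\,\mathbf Et^2+8\beta'\,\mathbf E(x^Tz)^3-\langle\Xi,\Gamma\rangle .$$
Both terms of $\Gamma$ are constant. They have norm $\lesssim\rho^3$, by (2.3) and $R^*=\mathbf E(1-w)c^*c^{*T}$. The first bracket in $f$ equals $\mathrm{tr}(X^TL(X)\Delta)$ plus a constant.

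**Step 3: Condition (A2).** For a direction $Z$, put $v=\Delta Z^Tu$. At $X^*+Z$ we have $t=t^*+2c^{*T}v+|v|^2$. Since $|\hat c^*|^2+|t^*|\lesssim\rho^2\vartheta$, Step 2 and (2.4) give $\|T_2\|\lesssim\rho^3$. The higher terms are
$$T_3(Z)=4\beta\,\mathbf E(c^{*T}v)|v|^2+8\beta'\,\mathbf E(x^TZ^Tu)^3,\qquad T_4(Z)=\beta\,\mathbf E|v|^4 .$$
Let $g\in\mathbb{R}^j$ have independent coordinates distributed as $\chi_0$, and define $b$ by $\langle b,Z\rangle=(\beta/3)^{1/4}\langle g,v\rangle$. Then $T_4(Z)=\mathbf E\langle b,Z\rangle^4$.

Work in an eigenbasis $e_i$ of $\Lambda$, with eigenvalues $\lambda_i$. Then $c_i^{*2}\lesssim(\lambda_i+\rho^2)\vartheta$. Call $i$ *small* if $\lambda_i\le2K_1\rho^2$, and set
$$\rho\gamma=4(\beta/3)^{1/4}\sum_{i\text{ small}}g_ic_i^* .$$
Then $\gamma^2\lesssim\vartheta$, so $\mathbf E(1+\gamma^2)bb^T$ is spread. Also, $\rho\,\mathbf E\gamma b^{\otimes3}$ is exactly the contribution of the small indices to the first term of $T_3$.

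Now let $i$ not be small. The linear part of $L$, applied to $Z$ and then to $e_i$, is $(\mathbf Euu^T-\lambda_i)Z\Delta e_i$. Its length is at least $\lambda_i|Z\Delta e_i|/2$. The definition of the norm therefore gives $\sqrt{\lambda_i}\,|Z\Delta e_i|=O(\rho^2|Z|)$.

It follows that the rest of $T_3$ is a sum of $\lesssim1$ terms of the form
$$\rho^2\,\mathbf E\,\gamma'\langle u,A_1Z\rangle\langle u,A_2Z\rangle\langle u,A_3Z\rangle,$$
where $|\gamma'|\lesssim\vartheta$ and the $A_l$ are linear maps into $U$ of norm $\lesssim1$. By (F4), each term has Frobenius norm $\lesssim\rho^3$. This proves (A2).

**Step 4: Inequality (2.1).** At $X^*$, both $\mathbf E|t|^3$ and $\mathbf E|x^Tz|^3$ are $O(\rho^5)$. Hence $\mathrm{gain}(X^*)=f(X^*)+O(\rho^5)$. It remains to show that $\mathrm{gain}\ge f-\mathrm{pen}$, after which we enlarge $K$.

If $\|\Xi\|>1/4$, then $1+\|X\|^2=O(|Q|)$. By (2.4), $f(X)\lesssim\rho^2|Q|^2\lesssim\rho|Q|^4$, which suffices.

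Suppose that $\|\Xi\|\le1/4$, and write $T=T_4(X-X^*)$. Then $|z|$ and $|\hat c|$ are $O(1)$, and
$$\mathbf E|\hat c|^2\lesssim\rho^2,\qquad \mathbf E|x|^2|z|^2\lesssim\rho^4,\qquad \mathbf E|\Delta z|^4\lesssim\rho^4+T .$$
We bound the three terms of (1.1) at $t+\omega$.

For the linear term,
$$\mathbf E\omega=\langle W,\Delta R\Delta\rangle-\langle\Xi,\Delta\Lambda\Delta\rangle .$$
Here $\langle W,\Delta R\Delta\rangle$ equals $-\langle\Xi,\Delta R^*\Delta\rangle$ up to an error $\lesssim\rho^3|Q|^2$.

For the quadratic term, $(t+\omega)^2\ge t^2+2\langle W,t\hat c\hat c^T\rangle$, and
$$t\hat c\hat c^T=2(x^Tz)xx^T+O(|x|^2|z|^2+|\Delta z|^4).$$
So $\mathbf E(t+\omega)^2\ge\mathbf Et^2-4\langle\Xi,\mathbf E(x^Tz)xx^T\rangle$, up to an error $\lesssim\rho^3|Q|^2+|Q|(\rho^4+T)$.

For the cubic term, $(t+\omega)^3\ge(2x^Tz+\omega)^3$. So its mean is at least $8\,\mathbf E(x^Tz)^3$, up to an error $\lesssim\rho^4|Q|+\rho^2|Q|^3$.

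The main terms add up to $f(X)$. The errors are $\lesssim\rho^5+\rho|Q|^4+|Q|T$. □

## 3 Tests for the Unknown Vector

A *test of size* $s\ge1$ is a distribution, which the algorithm can sample, over subspaces of dimension at most $s$. An outcome is *heavy* if the projection of $y$ on it has squared length at least $s\rho^2$.

We say that $y$ *resists* the test if the probability of a heavy outcome is less than $e^{-K_0s}$. Here $K_0\lesssim1$ is fixed and is at least a large constant times $|y|^2+\log N$. If $y$ resists the deterministic test $\mathrm{Span}\{v\}$, then $|\langle v,y\rangle|\le\rho|v|$.

We show that a vector that resists a short list of tests obeys the same bounds as a Gaussian vector with spread covariance. The tests use some numerical bounds as parameters. We round these up to powers of two and include every choice in the list.

**LEMMA 3.1.** *Let $M$ be a matrix with $\|M\|_F\le\mu$. Suppose that for $r=1,2,4,\dots,N$ we can sample a matrix $\hat M_r$ such that $\|\hat M_r-M\|\le e_r$ with probability at least $\frac12e^{-r(1+|y|^2)}$. There are $\lesssim1$ tests, depending only on the samplers and the numbers $e_r$, such that the following hold if $y$ resists them.*

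*(a) If $e_r\lesssim\mu/\sqrt r$, then $|My|\lesssim\mu\rho$.*

*(b) If the matrices are symmetric and $e_r\lesssim\mu/(\rho r)$, then $|y^TMy|\lesssim\mu\rho$.*

*Proof.* Obtain $M_r$ from $\hat M_r$ by decreasing each singular value by $e_r$, stopping at zero. If the sampler succeeds, then $\|M_r-M\|\le2e_r$. Also $\|M_r\|_F\le\mu$, by Weyl's inequality.

Put $M_{1/2}=0$ and $D_r=M_r-M_{r/2}$, using independent samples. For each power of two $s\in[r,N]$, take as a test the span of the top $s$ right singular vectors of $D_r$. In the symmetric case we choose these to be eigenvectors.

Condition on the success of all samplers. Each test involves at most two of them. By the choice of $K_0$ and a union bound, there is an outcome in which no test is heavy. Fix this outcome.

The singular values of $D_r$ beyond the first $s$ are at most $2\mu/\sqrt s$. Separating the first $r$ singular vectors and grouping the others in dyadic blocks gives
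$$|D_ry|\lesssim\|D_r\|\rho\sqrt r+\mu\rho .$$
In the symmetric case it also gives
$$|y^TD_ry|\lesssim\|D_r\|\rho^2r+\mu\rho .$$
Now sum over $r$. We have $\|D_1\|\le\mu$ and $\|D_r\|\le2e_r+2e_{r/2}$ for $r\ge2$, and the remainder satisfies $\|M-M_N\|\le2e_N\lesssim\mu\rho$. □

**LEMMA 3.2.** *For a known tensor $A$ with dimensions $N^{O(1)}$, there are $\lesssim1$ tests such that the following hold if $y$ resists them.*

*(a) If $A$ is trilinear and its flattenings have norm at most $\phi$, then $\|A(\cdot,\cdot,y)\|\lesssim\phi\rho$.*

*(b) If $A$ is a cubic form, then $|A(y)|\lesssim\rho^2\|A\|_F$.*

*(c) If $A$ is a quartic form whose flattenings have norm at most $\phi$, then $|A(y)|\lesssim\phi\rho^2$.*

*Proof.* (a) Fix a unit vector $v$. Let $M=A(v,\cdot,\cdot)$ and $\hat M_r=A(\xi,\cdot,\cdot)$, where $\xi\sim\mathcal N(0,I/r)$. Then $\|M\|_F\le\phi$. By (F1), Markov's inequality and (F2), we may take $e_r\lesssim\phi/\sqrt r$. The samplers do not depend on $v$, so Lemma 3.1(a) applies to every $v$.

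(b) Let $\tau=\|A\|_F$. For $s=0,1,2,4,\dots,N$, let $P_s$ project away from the top $s$ singular directions of the map $z\mapsto A(z,\cdot,\cdot)$. Use the spans of these directions as tests, and put $y_s=P_sy$. On the range of $P_s$, the flattenings of $A$ have norm at most $\tau/\sqrt{s+1}$.

For consecutive values $s<s'$, the vector $v=y_s-y_{s'}$ has length at most $\rho\sqrt{s'}$, and
$$A(y_s)-A(y_{s'})=A(v,y_s,y_s)+A(v,y_s,y_{s'})+A(v,y_{s'},y_{s'}).$$
Apply (a) to $A(P_s\cdot,P_s\cdot,P_s\cdot)$ and to $A(P_s\cdot,P_s\cdot,P_{s'}\cdot)$. This bounds each of the three terms by $\lesssim\tau\rho^2$. It also gives $|A(y_N)|\lesssim\tau\rho^2$. Summing proves (b).

(c) Merge two slots of $A$ and apply (a). It follows that the flattenings of $A(y,\cdot,\cdot,\cdot)$ have norm $\lesssim\phi\rho$. Hence $M=A(y,y,\cdot,\cdot)$ has $\|M\|_F\lesssim\phi\rho$.

Take $\hat M_r=A(\xi,\xi',\cdot,\cdot)$ with independent $\xi,\xi'\sim\mathcal N(0,I/r)$. By (F1),
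$$\mathbf E\|A(y,\xi,\cdot,\cdot)\|\lesssim\phi\rho/\sqrt r\le\phi/r .$$
Applying (F1) first to a flattening of $A(\xi,\cdot,\cdot,\cdot)$ and then to $\xi'$ gives $\mathbf E\|A(\xi,\xi',\cdot,\cdot)\|\lesssim\phi/r$.

The event that $A(y,\xi',\cdot,\cdot)$, $A(\xi,y,\cdot,\cdot)$ and $A(\xi,\xi',\cdot,\cdot)$ are all small is symmetric. So (F2), with the shift $(y,y)$, allows $e_r\lesssim\phi/r$. Lemma 3.1(b) finishes the proof. □

## 4 Gaussian Rounding

We now move the center until $y$ can be replaced by a Gaussian vector.

Let $T_3^m=T_3-4T_4(y,\cdot,\cdot,\cdot)$ be the cubic term of $f$ at $m$. The algorithm knows it. For a known random variable $\sigma$, defined together with $b$, consider the affine function on symmetric matrices
$$\ell(X)=f(m)+\tfrac12\langle\nabla^2f(m),X\rangle+3\,\mathbf E\big[2\sigma\,b^TXb-\sigma^2\big].$$
Let $\mathcal W$ be the span of $I$, the Hessians of $Q_1,\dots,Q_k$, and the linear part of $\ell$. Let $\delta=N^{-C'}$ for a large constant $C'$.

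**DEFINITION 4.1.** *For $\eta\ge\rho^5$, the pair $(m,\sigma)$ is* $\eta$-regular *if:*

**(R1)** *$|\langle b,y\rangle|\lesssim\rho$ for every outcome of $b$, and $|\nabla Q(m)y|\lesssim\rho$;*

**(R2)** *$f(y^*)\le\ell(yy^T)+\eta$;*

**(R3)** *$y^TW_-y\le\rho^2\,\mathrm{tr}\,W_-+\delta\|W\|_F/4$ for all $W\in\mathcal W$.*

*The instance is* tame *if $T_4(z)\lesssim\rho^4|z|^4$ and $\|T_4(z,\cdot,\cdot,\cdot)\|_F\lesssim\rho^3|z|$ for all $z$.*

Tameness is preserved by pinning and by enlarging the norm.

**LEMMA 4.1.** *At price $\lesssim N$, and by pinning only, we can reach an $\eta$-regular pair:*

*(i) with $\sigma=0$ and $\eta\lesssim\rho^4$, in any instance;*

*(ii) with $\eta\lesssim\rho^2\tau$, in a tame instance with $\|T_3\|_F\le\tau$, where $\tau\ge\rho^3$.*

*Proof.* Case (ii) needs some preparation. We have $\|T_4\|_F^2=\mathbf E\,T_4(b)\lesssim\rho^4$. Choose $\phi\lesssim\rho^3$ such that $\|T_4\|_F\le\phi/\rho$ and $\|T_4(z,\cdot,\cdot,\cdot)\|_F\le\phi|z|$.

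As an operator on symmetric matrices, $T_4=\sum_l\lambda_lB_l\otimes B_l$, with $\lambda_l\ge0$ and orthonormal $B_l$. From now on, sums over $l$ include only the indices with $\lambda_l>\phi$. There are at most $N$ of them, and
$$\sum_l\lambda_lB_l^2\preceq\phi^{-1}\sum_l\lambda_l^2B_l^2\preceq\phi I. \tag{4.1}$$
Take the initial center as the origin, and guess the numbers $y^{*T}B_ly^*$. At any later center $m$, put
$$\theta_l=y^{*T}B_ly^*-m^TB_lm,\qquad \sigma=\sum_l\theta_l\,b^TB_lb .$$

Define $T_4'(z)=T_4(z)-3\sum_l\lambda_l(z^TB_lz)^2$. Its tensor is $T_4-\sum_l\lambda_lB_l\otimes B_l$, minus two copies of $\sum_l\lambda_lB_l\otimes B_l$ with permuted slots. In the flattening with two slots on each side, the first part has norm at most $\phi$. So do the other two, by (4.1). In the flattenings with one slot on a side, all three parts have norm at most $\phi$, by the choice of $\phi$. Thus the flattenings of $T_4'$ have norm at most $3\phi$.

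In both cases we run the following procedure.

> REGULARIZE
>
> 1. Pin $\nabla f(m)$.
> 2. Guess one of the following actions.
>    - (a) Go to line 1.
>    - (b) Choose a test from the list below, sample it, pin the outcome, and go to line 1.
>    - (c) **Return** $(m,\sigma)$.

The list is formed in the current space, at the current center. It contains:

- the lines spanned by each outcome of $b$, by each $\nabla Q_i(m)$, and by $\nabla f(m)$;
- the lines of an eigenbasis of each matrix in a $\delta^2$-net of the unit sphere of $\mathcal W$;
- the tests of Lemma 3.2 for $T_3^m$;
- in case (ii), the tests of Lemma 3.2 for $T_4'$, and the lines spanned by the vectors $B_lm$.

The logarithm of the length of this list is $\lesssim1$.

If line 1 moved the center by at least $\rho$, the right action is (a). Otherwise, if $y$ fails to resist a test of some size $s$, the right action is (b) with a heavy outcome. It has price $\lesssim s$ and decreases $|y|^2$ by at least $s\rho^2$. In the remaining case the right action is (c). Since $|y|^2\lesssim1$ at the start, the total price is $\lesssim N$.

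At the end $y$ resists all the tests, which gives (R1). It also gives (R3), because $W\mapsto W_-$ is $1$-Lipschitz in the Frobenius norm.

For (R2), use $y^TB_ly=\theta_l-2m^TB_ly$ to write
$$f(y^*)-\ell(yy^T)=\langle\nabla f(m),y\rangle+T_3^m(y)+T_4'(y)+12\sum_l\lambda_l(m^TB_ly)^2. \tag{4.2}$$
In case (i) the sum is empty and $T_4'=T_4$.

Consider the last execution of line 1, which moved the center by less than $\rho$. At each point $y^*-v$ of this move, $|\langle b,v\rangle|\lesssim\rho$ for all $b$. By (A2), the Hessian
$$2T_2-6T_3(v,\cdot,\cdot)+12T_4(v,v,\cdot,\cdot)$$
has norm $\lesssim\rho^3$ there. The old gradient is orthogonal to the remaining directions, so the new gradient has norm $\lesssim\rho^4$ on them. The first term of (4.2) is therefore $\lesssim\rho^5$.

Put $\tilde\gamma=\gamma-4\langle b,y\rangle/\rho$. By (R1) and (A2),
$$\mathbf E(1+\tilde\gamma^2)bb^T\text{ is spread},\qquad \|T_3^m-\rho\,\mathbf E\tilde\gamma b^{\otimes3}\|_F\lesssim\rho^3. \tag{4.3}$$

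In case (i), (F4) now gives $\|T_3^m\|_F\lesssim\rho^2$, so $|T_3^m(y)|\lesssim\rho^4$ by Lemma 3.2(b). Also $T_4(y)\lesssim\rho^4$ by (R1).

In case (ii), tameness gives $\|T_3^m-T_3\|_F\lesssim\rho^3$. Lemma 3.2 bounds the second and third terms of (4.2) by $\lesssim\rho^2\tau$ and $\lesssim\rho^5$. The last term is at most $12\rho^2\sum_l\lambda_l|B_lm|^2\lesssim\rho^5$, by (4.1). □

The next lemma finds an ellipsoid that contains $y$, up to a small factor. Any covariance inside this ellipsoid can be completed to imitate $yy^T$.

**LEMMA 4.2.** *Assume (R3). At price $\lesssim1$ we can find $E\succeq0$ with $y^TEy\le k+2$ and the following property. For every $C\succeq0$ with $\langle E,C\rangle\le1$, there is a spread matrix $\Sigma$ such that*
$$\langle W,C+\Sigma\rangle=\langle W,yy^T+\delta I\rangle\qquad\text{for all }W\in\mathcal W. \tag{4.4}$$

*Proof.* Define
$$\Psi(W)=\langle W,yy^T+\delta I\rangle+3\rho^2\,\mathrm{tr}\,W_- .$$
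By (R3), $\Psi(W)\ge y^T|W|y+\delta\|W\|_F/2$. Hence $\{W\in\mathcal W:\Psi(W)\le1\}$ is compact.

Choose a basis $(W_i)$ of $\mathcal W$ in this set with the largest absolute determinant, and guess it. By Cramer's rule, every member of the set has coordinates in $[-1,1]$. Put $E=\sum_i|W_i|$. Then $y^TEy\le k+2$, and $W\preceq\Psi(W)E$ for all $W\in\mathcal W$.

It follows that $\langle W,C\rangle\le\Psi(W)$. Equivalently,
$$\langle W,yy^T+\delta I-C\rangle\ge\min_{0\preceq\Sigma\preceq3\rho^2I}\langle W,\Sigma\rangle\qquad\text{for all }W\in\mathcal W .$$
The separation theorem gives a matrix $0\preceq\Sigma\preceq3\rho^2I$ that satisfies (4.4). Taking $W=I$ shows that $\mathrm{tr}\,\Sigma\lesssim1$. □

**LEMMA 4.3.** *Let $(m,\sigma)$ be $\eta$-regular. Let $J$ be a centered random vector whose covariance $C$ satisfies $\langle E,C\rangle\le1$. Suppose that $\mathbf E|J|^4\lesssim1$ and that $Q(m+J)$ deviates from its mean by $\lesssim\rho$ in $L_4$. Let $Y=m+J+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $J$ and $\Sigma$ is given by Lemma 4.2. Then*
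$$\mathbf Ef(Y)\ge f(y^*)-2\eta+\mathbf E\,T_3^m(J)+\mathbf E\,T_4(J)-3\,\mathbf E(b^TCb)^2, \tag{4.5}$$
$$\mathbf E\,\mathrm{pen}(Y)\lesssim\rho^5+\rho\,\|T_4(J)\|_{L_2}. \tag{4.6}$$
*If $\sigma=0$, the last term of (4.5) can be omitted.*

*Proof.* Put $v=b^T(C+\Sigma)b$. Expanding $f$ at $m$ gives
$$\mathbf Ef(Y)=\ell(C+\Sigma)+\mathbf E\,T_3^m(J)+\mathbf E\,T_4(J+\zeta)-3\,\mathbf E[2\sigma v-\sigma^2].$$
By (4.4) and (R2), $\ell(C+\Sigma)\ge f(y^*)-2\eta$. Also
$$\mathbf E\,T_4(J+\zeta)=\mathbf E\,T_4(J)-3\,\mathbf E(b^TCb)^2+3\,\mathbf Ev^2 .$$
Now (4.5) follows from $2\sigma v-\sigma^2\le v^2$. If $\sigma=0$, use $v\ge b^TCb$ instead.

By (4.4), $\mathbf EQ(Y)$ equals $Q(y^*)-\nabla Q(m)y$ up to a negligible error, so it has norm $\lesssim\rho$. The hypothesis on $J$, together with (F3) applied conditionally on $J$, then gives $\mathbf E|Q(Y)|^4\lesssim\rho^4$.

Finally, $T_4(J+\zeta-y)\le27\,(T_4(J)+T_4(\zeta)+T_4(y))$. The last two terms are $\lesssim\rho^4$ in $L_2$. Cauchy–Schwarz gives (4.6). □

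With $J=0$, this lemma is our rounding procedure. The other choices of $J$ appear only in the analysis.

## 5 Shrinking the Cubic and Quartic Terms

By (A3), the vector $Y$ cannot do better than the target. Combining this with (4.5) and (4.6) gives
$$\mathbf E\,T_3^m(J)+\mathbf E\,T_4(J)-3\,\mathbf E(b^TCb)^2\lesssim\eta+\rho\|T_4(J)\|_{L_2}. \tag{5.1}$$
As before, the negative term can be omitted if $\sigma=0$. We apply (5.1) to two choices of $J$. In both, the *new norm* is given by $|z|^2+z^TEz$. Passing to it increases $|y|^2$ by at most $k+2$.

**LEMMA 5.1.** *Any quartic instance can be made tame at price $\lesssim N$.*

*Proof.* Apply Lemmas 4.1(i) and 4.2. Let $z$ have new norm at most $1$ and satisfy $\nabla Q(m)z=0$. Take $J=\pm z$ with a random sign. Then $Q(m+J)$ is constant, so (5.1) gives $T_4(z)\lesssim\rho^4+\rho T_4(z)$. Hence $T_4(z)\lesssim\rho^4$.

Pass to the new norm and pin the gradients $\nabla Q_i(m)$. Now $T_4(z)\lesssim\rho^4|z|^4$ for all $z$, and so $\|T_4\|_F^2=\mathbf E\,T_4(b)\lesssim\rho^4$. Pin the top $N$ singular directions of $z\mapsto T_4(z,\cdot,\cdot,\cdot)$. On the remaining directions, this map has norm at most $\rho\|T_4\|_F\lesssim\rho^3$. □

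For the cubic term we need a vector $J$ whose third moment points along $T_3^m$. We build it from a few randomly chosen outcomes of $b$. Their effect on $Q$ fluctuates, so we cancel it with a Gaussian vector whose covariance depends on the choice.

**LEMMA 5.2.** *If the instance is tame and $(m,\sigma)$ is $\eta$-regular, then $\|T_3\|_F\lesssim\sqrt{\rho\eta}$ in the new norm.*

*Proof.* We work in the new norm, where $E\preceq I$.

**Construction.** Let $\varphi=(\varphi_i)$ be an $L_2$-orthonormal basis for the span of the random variables $b^T(\nabla^2Q_l)b$. With $\tilde\gamma$ as in (4.3), put
$$R_i=\mathbf E\varphi_ibb^T,\qquad g_i=\mathbf E\tilde\gamma\varphi_ib,\qquad w=1+\tilde\gamma^2+|\varphi|,\qquad C_0=\mathbf E\,wbb^T .$$
By tameness, $\mathbf E|\varphi|\langle b,z\rangle^2\le\sqrt{kT_4(z)}\lesssim\rho^2|z|^2$. So $C_0$ is spread. Also $-|v|C_0\preceq\sum_iv_iR_i\preceq|v|C_0$ for every $v$. Cauchy–Schwarz and (4.3) give $|g_i|\lesssim\rho$.

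Take a Poisson process on the sample space of $b$, with intensity $w^2$ times the probability measure. Give each of its points an independent multiplier $\xi=\chi_s/\sqrt w$, where $s=\tilde\gamma/\sqrt w$. Summing over the points, define
$$J_1=\sum\xi b,\qquad S=\sum\xi^2\varphi-\mathbf E\,w\varphi .$$
The joint cumulants of Poisson sums are integrals against the intensity. Thus $J_1$ is centered, and its second, third and fourth cumulant tensors are $C_0$, $\mathbf E\tilde\gamma b^{\otimes3}$ and $3T_4$. In the same way,
$$\mathrm{Cov}(S)=3I,\qquad \mathbf E\,S_iJ_1=g_i,\qquad \mathbf E\,S_iJ_1J_1^T=3R_i .$$

The jumps of $S$ have length at most $4$. By Bernstein's inequality, there is $1\le K_2\lesssim1$ with $\mathbf E\big[|S|^4\mathbf 1_{|S|>K_2}\big]\le N^{-100}$. Given the process, draw
$$J_2\sim\mathcal N\Big(0,\ K_2C_0-\mathbf 1_{|S|\le K_2}\sum_iS_iR_i\Big).$$
This covariance is positive semidefinite and spread. Put $J_0=J_1+J_2$.

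Ignoring the indicator changes the following formulas by $O(N^{-10})$. The covariance of $J_0$ is $(K_2+1)C_0$. The third and fourth cumulants of $\langle J_0,z\rangle$ are
$$\kappa_3(z)=\mathbf E\tilde\gamma\langle b,z\rangle^3-3\sum_i\langle g_i,z\rangle\,z^TR_iz,$$
$$\kappa_4(z)=3T_4(z)-18\sum_i(z^TR_iz)^2+9\sum_i(z^TR_iz)^2=3\,(T_4-G)(z),$$
where $G(z)=3\sum_i(z^TR_iz)^2$.

**The fourth cumulant.** We claim that
$$\mathbf E\,\kappa_4(b)=3\langle T_4,T_4-G\rangle\ge-K_3\rho^6\qquad\text{for some }K_3\lesssim1. \tag{5.2}$$
Since $\|T_4-G\|_F^2\ge0$, we have $\langle T_4,T_4-G\rangle\ge\langle G,T_4\rangle-\|G\|_F^2$. The right side equals
$$3\sum_i\Big(\mathbf E(b^TR_ib)^2-\sum_l\langle R_i,R_l\rangle^2\Big)-6\sum_{i,l}\mathrm{tr}(R_iR_lR_iR_l).$$
We have $\langle R_i,R_l\rangle=\mathbf E[\varphi_l\,b^TR_ib]$, so each bracket is nonnegative by Bessel's inequality. Each $R_i$ has spectral norm $\lesssim\rho^2$ and trace norm $\lesssim1$. Hence the last sum is $\lesssim\rho^6$, which proves (5.2).

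**The fluctuation of $Q$.** By tameness, $\mathbf E\langle J_1,z\rangle^4\lesssim\rho^4|z|^4$. By Rosenthal's inequality, $\mathbf E|J_0|^8\lesssim1$. In particular, the linear terms of $Q$ at $m$ take values $\lesssim\rho$ in $L_4$ on $J_0$.

Let $W$ be one of the Hessians $\nabla^2Q_l$. Split $J_1^TWJ_1$ into its diagonal part $\sum\xi^2b^TWb$ and the sum over distinct pairs of points.

Since $b^TWb=\sum_i\langle W,R_i\rangle\varphi_i$, the diagonal part deviates from its mean by $\sum_i\langle W,R_i\rangle S_i$. When $|S|\le K_2$, the conditional mean of $J_2^TWJ_2$ cancels this deviation exactly.

For the sum over pairs, split the process at random into two independent halves, with sums $J'$ and $J''$. The sum over pairs is the conditional expectation of $4J'^TWJ''$ given the process. Its $L_4$ norm is therefore $\lesssim\rho\,(\mathbf E|J''|^4)^{1/4}\lesssim\rho$.

The remaining terms are $2J_1^TWJ_2$ and the conditional fluctuation of $J_2^TWJ_2$. They are $\lesssim\rho$ in $L_4$ by (F3).

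**Conclusion.** Choose $a\le1$, with $1/a\lesssim1$, so that $J=aJ_0$ has $\mathbf E|J|^2\le1$. Then $J$ satisfies the hypotheses of Lemma 4.3, and $\|T_4(J)\|_{L_2}\lesssim\rho^4$. The left side of (5.1) is $a^3\langle T_3^m,\kappa_3\rangle+a^4\,\mathbf E\kappa_4(b)$. By (5.2),
$$\langle T_3^m,\kappa_3\rangle\lesssim\eta .$$
By (4.3) and the bounds $|g_i|,\|R_i\|_F\lesssim\rho$, we have $\|\kappa_3-T_3^m/\rho\|_F\lesssim\rho^2$. Therefore
$$\|T_3^m\|_F^2\lesssim\rho\eta+\rho^3\|T_3^m\|_F .$$
Since $\eta\ge\rho^5$ and $\|T_3-T_3^m\|_F\lesssim\rho^3$, the lemma follows. □

## 6 Subspace Approximation

One trial of the algorithm is as follows. The set $P$ is normalized by Lemma 2.1.

> CANDIDATE $(P,j,\epsilon)$
>
> 1. Guess a quartic instance (Theorem 2.1) and make it tame (Lemma 5.1).
> 2. **Repeat** $\lceil\log_2\log_2N\rceil$ times:
>    - (a) Run REGULARIZE.
>    - (b) Guess $E$ (Lemma 4.2) and pass to the new norm.
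> 3. Run REGULARIZE.
> 4. Guess the right side of (4.4) on a basis of $\mathcal W$. Solve (4.4) with $C=0$ for a matrix $0\preceq\Sigma\preceq3\rho^2I$.
> 5. Draw $Y\sim\mathcal N(m,\Sigma)$ and **return** $F(Y)$.

**THEOREM 6.1.** *Fix $1\le q<2$. Given $n$ points in $\mathbb{R}^d$, an integer $1\le j\le d$ and $0<\epsilon<1/2$, we can find, with probability at least $2/3$, a $j$-subspace whose cost is at most $1+\epsilon$ times the optimum, in time*
$$\mathrm{poly}(n,d,1/\epsilon)+2^{\epsilon^{-2/5}\,\mathrm{poly}(j,\log(1/\epsilon))}.$$

*Proof.* Pinning never increases $|y|^2$, and each change of norm increases it by at most $k+2$. The constants in (A1)–(A3) and in the definition of tameness do not grow. So the factors hidden by $\lesssim$ are bounded uniformly over all iterations, and the whole trial has price $\lesssim N$.

Before line 2, (A2) and (F4) give $\|T_3\|_F\le\tau_0$ with $\rho^2\le\tau_0\lesssim\rho^2$. By Lemmas 4.1(ii) and 5.2, one iteration replaces a bound $\tau_i\ge\rho^3$ by
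$$\tau_{i+1}=K_4\sqrt{\rho^3\tau_i},\qquad 1\le K_4\lesssim1 .$$
Thus each iteration takes the square root of $\tau_i/(K_4^2\rho^3)$. After line 2 we have $\|T_3\|_F\lesssim\rho^3$, so line 3 produces a regular pair with $\eta\lesssim\rho^5$.

Lemma 4.3 with $J=0$ gives
$$\mathbf E\big[f(y^*)-f(Y)+\mathrm{pen}(Y)\big]\lesssim\rho^5=N^{-5/2}.$$
By (2.1) and Markov's inequality, $F(Y)$ is a $(1+O(\epsilon))$-approximation with probability at least $1/2$, provided all guesses were right.

A trial takes time $2^{O(j)}N^{O(1)}$, since line 4 is a semidefinite program. We run $\exp(N(j\log N)^{O(1)})$ trials, keep the subspace of least cost, and undo the normalization. Rescaling $\epsilon$ by a constant completes the proof. □

## 7 A Matching Reduction from the Tensor Spectral Norm

Let $A_1,\dots,A_D$ be symmetric $D\times D$ matrices, and write $A(x)=\sum_ix_iA_i$. The spectral norm of this tensor is
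$$\|A\|_{\mathrm{sp}}=\max_{|x|=|z|=1}z^TA(x)z .$$
Any tensor of order three can be put in this form by replacing each slice $M$ by $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ and padding with zeros.

**THEOREM 7.1.** *Fix $j\ge1$ and $1\le q<2$. Given $A$ with $\|A\|_{\mathrm{sp}}\le1$, we can construct a point set in time $\mathrm{poly}(D)$ such that the cost of any $(1+\epsilon)$-approximate $j$-subspace determines $\|A\|_{\mathrm{sp}}$ to within $O(\epsilon D^{5/2}+D^{-1/2})$.*

*Proof.* First let $j=1$. Let $\xi,\zeta\in\mathbb{R}^D$ be independent, each with $6$-wise independent coordinates distributed as $\chi_0$. The probabilities of $\chi_0$ are multiples of $1/12$. So the standard constructions over $\mathbb F_3$ and $\mathbb F_4$ give a uniform sample space of size $\mathrm{poly}(D)$. Put
$$R=24D,\qquad \lambda=\frac1{4\sqrt D},\qquad g_0=\Big(1+\frac{2\beta}{hR}\Big)^{1/2},$$
$$g=\big(g_0,\ \xi,\ (I+\lambda A(\xi))^{1/2}\zeta\big).$$
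Since $\|\lambda A(\xi)\|\le1/2$, the vector $g$ is well defined and $|g|^2\le R/2$.

Replicate the sample space so that it has $n\ge D^{20}$ outcomes. For each outcome take the point $g/\sqrt R$, and extend it to a unit vector with one coordinate that no other point uses.

For any unit vector, these private coordinates contribute at most $1/n$ in mean square to its inner products with the points. The function $s\mapsto(1-s^2)^h$ is Hölder continuous with exponent $1/2$. So the private coordinates change the average cost by $O(D^{-5})$. Since $\psi$ is increasing,
$$\mathrm{Opt}/n=1-\max_{|v|=1}\mathbf E\,\psi(\langle g,v\rangle^2/R)+O(D^{-5}).$$

Write $v=(v_0,x,z)$ and $s=g_0^2v_0^2+|x|^2+|z|^2$. The first four moments of $\chi_0$ are Gaussian. Conditioning on $\xi$, we get $\mathbf E\langle g,v\rangle^2=s$, $\mathbf E\langle g,v\rangle^6=O(1)$, and
$$\mathbf E\langle g,v\rangle^4=3s^2-2g_0^4v_0^4+12\lambda g_0v_0\,z^TA(x)z+3\lambda^2\sum_i(z^TA_iz)^2 .$$
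The last sum is at most $1$. Put $u=v_0^2$. The expansion of $\psi$ gives
$$\mathbf E\,\psi\Big(\frac{\langle g,v\rangle^2}R\Big)=\frac hR+\frac\beta{R^2}\Big(\frac72-2\big(u-\tfrac12\big)^2+12\lambda v_0\,z^TA(x)z+O(1/D)\Big).$$

For fixed $u$, the maximum of $v_0\,z^TA(x)z$ is $\frac2{3\sqrt3}\sqrt u\,(1-u)^{3/2}\|A\|_{\mathrm{sp}}$. Moving $u$ away from $1/2$ increases the bracket by at most $O(\lambda^2)=O(1/D)$. Hence
$$\frac{\mathrm{Opt}}n=1-\frac hR-\frac\beta{R^2}\Big(\frac72+\frac{2\lambda}{\sqrt3}\|A\|_{\mathrm{sp}}+O(1/D)\Big).$$
The coefficient of $\|A\|_{\mathrm{sp}}$ has magnitude $\Theta(D^{-5/2})$. This proves the theorem for $j=1$.

For larger $j$, add $j-1$ coordinates $e_i$ and the points $n^3e_i$. A $j$-subspace of cost at most $n$ is within $O(n^{-2})$ of one that contains all the $e_i$. The latter is the sum of their span and a line in the old space. So $\mathrm{Opt}/n$ changes by $O(n^{-2})$. □

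**COROLLARY 7.1.** *Fix $j\ge1$ and $1\le q<2$.*

*(i) Suppose that subspace approximation has a $(1+\epsilon)$-approximation in time $\mathrm{poly}(n,d)\,2^{O(\epsilon^{-\theta})}$, where $\theta>0$. Then for every constant $\alpha>0$, the spectral norm of a $D\times D\times D$ tensor can be approximated within $1+\alpha$ in time $2^{O(D^{5\theta/2})}$. For $\theta<2/5$ this is $2^{D^{1-\Omega(1)}}$.*

*(ii) Subspace approximation has no deterministic fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Proof.* (i) Scale $A$ to have Frobenius norm $1$, so that $1/D\le\|A\|_{\mathrm{sp}}\le1$. Apply Theorem 7.1 with $\epsilon$ a small constant times $\alpha D^{-5/2}$. As long as the estimate is below $1/3$, double $A$ and repeat. After $O(\log D)$ rounds the norm lies in $[1/4,1]$, and the additive estimate is a relative one.

(ii) Padding $A$ with zeros makes the error in Theorem 7.1 smaller than any given inverse polynomial, and the points can be rounded to $O(\log D)$ bits. It is known that the spectral norm is NP-hard to compute to such accuracy [10].

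Explicitly, take a graph with clique number $\omega$, and consider $\sum x_{uv}z_uz_v$, where the sum is over its edges. By the Motzkin–Straus theorem [16], this tensor has squared spectral norm $(1-1/\omega)/2$. □
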